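# Testing and estimating smoothed profile hidden Markov models without alignment: complete tree signatures and nearly optimal sample size

Claude

*Autonomous unpublished manuscript*

Protein domain families are described by profile hidden Markov models. Busch et al. proposed to compare two families through the context trees of their sequences, with a test that responds only to the probability of each node. We prove that these probabilities suffice, for unpruned trees of logarithmic depth. We consider *regular* profiles, whose nonzero parameters are bounded below, with at most $N$ columns. A regular profile is *smoothed* if its match emissions are independent random vectors with variances bounded below. With high probability, a smoothed profile is within total variation distance $\varepsilon$ of a Markov chain of order $O(\log(N/\varepsilon))$, and its node probabilities separate it from *every* regular profile at distance at least $\varepsilon$. The test therefore needs only polynomially many sequences. We also construct, for each $\alpha>0$, a polynomial time estimator of the law of a smoothed profile that uses $O((N/\varepsilon)^{\alpha}N/\varepsilon^2)$ unaligned sequences. For three or more letters, and when the two lower bounds in the model are small enough, order $N/\varepsilon^2$ is necessary. The insertion and deletion rates are unknown, depend on the column and need not be small.

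**1. Introduction.** A family of the Pfam database is represented by a profile hidden Markov model (profile HMM) [Krogh et al. (1994)]. A sequence is produced by crossing the columns of the profile from left to right, skipping some and inserting letters between others. The assignment of letters to columns, called the alignment, is not observed. Since profiles are fitted from estimated alignments, it is useful to have a check on the classification that avoids them.

Busch et al. (2009) proposed such a check. They replace each sequence by a context tree, discard the transition probabilities, and compare two samples of trees with the test of Balding et al. (2009), called the BFFS test. They show that the mean distances used by this test carry exactly the information in the node marginals. They also give a Markov hypothesis under which marginals determine the law of a random tree. That hypothesis is not verified for their trees, and a profile HMM is in general not a Markov chain of finite order. So the evidence that context trees form a signature of a family is empirical.

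Our first result gives this claim a proof in the smoothed setting of Spielman and Teng (2004). If the match emissions of a regular profile contain a fixed amount of independent randomness, then with high probability the marginals of its unpruned tree of logarithmic depth identify its law, up to $\varepsilon$, among all regular profiles. The competing profile may be chosen after seeing the first one. The main step is to show that a regular profile which imitates the short words of a smoothed profile inherits its short memory.

Our second result concerns sample size. The number of words of logarithmic length is a large power of $N$, while a profile has only $O(N)$ parameters. We show that a smoothed profile can be estimated in polynomial time from a number of sequences nearly proportional to the number of parameters.

Several earlier results are related. Collet and Leonardi (2014) study asymptotic loss of memory for a fixed ergodic HMM. Sharan et al. (2018) show that the last $L$ letters predict any HMM with $N$ states to average Kullback–Leibler error $(\log N)/L$ per letter. For whole sequences this bound requires $L$ larger than $N$. The spectral method of Hsu, Kakade and Zhang (2012) needs rank and conditioning assumptions. Sharan et al. (2017) treat small alphabets, assuming sparse and well conditioned transitions, little mass on short cycles, and random emissions of small support. Regular profiles violate these assumptions. The idea of making two paths with the same output meet, and then coupling them, appears in their proof.

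For a string observed through a deletion channel of known constant rate, Chen et al. (2021) give a smoothed polynomial time reconstruction based on subwords of logarithmic length. The exponent of their sample size depends on the deletion rate and on the smoothing. Block sums are used to locate traces by Holden et al. (2019). Jeong and Pernice (2026) use them to show that a uniform string retains positive information at every deletion rate below one. Lemma A.2 below adapts this idea to arbitrary mean emissions and varying rates. The passage from one large scale to exponential bounds is in the spirit of coarse graining for directed polymers [Comets and Vargas (2006)].

In Section 2 we define the model and the trees. Section 3 states the signature theorem and its consequence for the BFFS test. Section 4 describes the estimator and Section 5 gives lower bounds. Final remarks are in Section 6, and the proofs are in the Appendix.

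**2. Profiles and their random trees.** Let $A$ be a finite alphabet with $|A|\ge2$. A profile with $N_0$ columns has match states $\mathsf M_j$ and insert states $\mathsf I_j$ for $0\le j\le N_0$, and delete states $\mathsf D_j$ for $1\le j\le N_0$. A Markov chain starts at $\mathsf M_0$, moves from a state of column $j$ to $\mathsf I_j$, $\mathsf M_{j+1}$ or $\mathsf D_{j+1}$, and stops on leaving column $N_0$. Each visit to a match or insert state other than $\mathsf M_0$ emits a letter. The emission law of $\mathsf M_j$ is denoted by $e_j$.

Let $X$ be the emitted sequence and $S_t$ the state emitting $X_t$, with $S_0=\mathsf M_0$. Write $J(s)$ for the column of a state $s$, and $J_t=J(S_t)$. We use the same letter for a profile and for the law of $X$. The total variation distance is written $\|P-Q\|$.

DEFINITION 2.1. Fix $\kappa,\sigma>0$. A profile is *regular* if all its emission and transition probabilities are at least $\kappa$, except that transitions between insert and delete states may have probability zero. A *smoothed profile* is a random regular profile in which the $e_j$ are independent,

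$$\sum_{a\in A}\operatorname{Var}e_j(a)\ge\sigma^2\qquad\text{for all }j\ge 1,$$

and the other parameters are deterministic.

For example, take any regular profile and mix each match emission, in a small fixed proportion, with an independent copy of a nonconstant random law whose entries are at least $\kappa$.

Throughout, profiles have at most $N\ge2$ columns and $0<\varepsilon<1/2$. Positive constants $c,C$ depend only on $|A|,\kappa,\sigma$, and also on $\alpha$ in the results on the estimator.

Fix a depth $L$ and pad $X$ with a new symbol, obtaining $\#^LX\#$. For $0\le t\le|X|$, the *context* $u_t$ of position $t$ consists of the last $L$ symbols of $\#^LX_1^t$. It is followed by $X_{t+1}$, or by $\#$ if $t=|X|$. Let $f_P(ua)$ be the expected number of positions with context $u$ followed by $a$, and put

$$p_L(a|u)=\frac{f_P(ua)}{\sum_{a'} f_P(ua')}.$$

Call $P_L$ the law of the Markov chain with these transitions, started at $\#^L$ and stopped at the next $\#$.

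Let $V$ be the set of words of length at most $L+1$ over $A\cup\{\#\}$. The words of $V$ that occur in the padded sequence form a set closed under suffixes, the *unpruned context tree* $T(X)$. It corresponds to the threshold $r=1$ in the PST algorithm of Ron, Singer and Tishby (1996). The *signature* of $P$ is

$$\mu_P(v)=P(v\in T(X)),\qquad v\in V.$$

**3. The signature and the two-sample test.**

THEOREM 3.1. *Let $P$ be a smoothed profile and $L\ge C\log(N/\varepsilon)$. With probability at least $1-\varepsilon$, both of the following hold.*

(i) $\|P-P_L\|\le\varepsilon$.

(ii) *Every regular profile $Q$ with at most $N$ columns and $\|P-Q\|\ge\varepsilon$ satisfies*

$$\sum_{v\in V}|\mu_P(v)-\mu_Q(v)|\ge c\,\varepsilon^2N^{-6}.$$

Fix $0<\theta\le1$ and let $d(T,T')=\sum_{v\in T\triangle T'}\theta^{|v|}$. For two independent samples of $n$ trees, the BFFS statistic is

$$W=\sup_{T}\Big|\frac1n\sum_{i=1}^n\big(d(T,T_i)-d(T,T_i')\big)\Big|,$$

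the supremum being over trees contained in $V$. Busch et al. (2009) compute it in time polynomial in $|V|$. The test rejects when the permutation $p$-value of $W$ is at most $\alpha_0$, so it has level $\alpha_0$ with no assumption on the common law.

COROLLARY 3.2. *Take $L=\lceil C\log(N/\varepsilon)\rceil$ and let $P$ satisfy* (ii). *There is $C'=C'(|A|,\kappa,\sigma,\theta)$ such that, for $n\ge(N/\varepsilon)^{C'}/\alpha_0^2$, the BFFS test on unpruned context trees has power at least $1-\alpha_0$ against every regular $Q$ with at most $N$ columns and $\|P-Q\|\ge\varepsilon$.*

The proofs are in Appendices A.1–A.5. We first show that a word of a smoothed profile can be labelled with the columns that produced it. If $Q$ has nearly the same signature, its words can be labelled too. By splicing two independent runs of $Q$, we then show that these labels must also track the columns of $Q$.

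**4. Estimation without alignment.**

THEOREM 4.1. *Fix $0<\alpha<1$. There is an algorithm which, given $N,\varepsilon,\kappa,\sigma$ and at most*

$$C\,(N/\varepsilon)^\alpha\,N/\varepsilon^2$$

*independent sequences from a smoothed profile $P$, returns a law $\hat P$ with $\mathbb E\,\mathrm{KL}(P,\hat P)\le\varepsilon^2$. In particular $\mathbb E\|P-\hat P\|\le\varepsilon$. The expectation is over the profile and the sample. The number of arithmetic operations is polynomial in $N/\varepsilon$ and the input length, and $\hat P$ can be evaluated in polynomial time.*

The degree of the polynomial depends on $|A|,\kappa,\sigma,\alpha$. The exponent of the sample size depends only on $\alpha$.

When both families are smoothed, with any dependence between them, this gives a test with the same order of sample size. Indeed, if both estimates are within $\varepsilon/8$ and $\|P-Q\|\ge\varepsilon$, then the probabilities of the set $\{\hat P>\hat Q\}$ under $P$ and $Q$ differ by at least $\varepsilon/2$. This is detected with $O(\varepsilon^{-2})$ further sequences.

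We now describe the algorithm. Its analysis is in Appendix A.6. Put $\Gamma=N/\varepsilon$, which we may assume large by increasing $N$. Let $L=\lceil C\log\Gamma\rceil$ with $C$ large, and take two samples of size $n=\lceil\Gamma^\alpha N/\varepsilon^2\rceil$. The constant $C_0$ is fixed in (A.1).

*Local polynomials.* The *span* of position $t$ is the interval of columns from $J_{\max(t-L,0)}$ to $J_{t+1}$, where $J_{|X|+1}=N_0+1$. The position is *local at $j$* if its span lies in $[j-3C_0L,j+3C_0L]$. Define $f_j$ like $f_P$, counting only these positions. For $y\in A^L$ let

$$h_j(y)=\sum_{J(s)=j}P\big(X_1^L=y,\ J_L\le\min(j+C_0L,N_0)\ \big|\ \text{start at }s\big),\qquad \bar h_j=\mathbb Eh_j.$$

Let $\lambda(s)$ be the expected number of visits to $s$. The entries of $f_j,h_j,\bar h_j$ are polynomials with nonnegative coefficients, of degree at most $CL$, in at most $CL$ variables. The variables are the transition probabilities, emission probabilities, mean emissions and numbers $\lambda(s)$ of the nearby columns. Their nonzero values lie in $[\kappa^2,1/\kappa]$.

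*Candidates.* Fix small constants $\rho$ and $\eta$. A *candidate* $z$ specifies $j$, $N_0$ and a value for each variable. Each value is zero or a power of $1+\eta$ in $[\kappa^2/2,2/\kappa]$. There are at most $CN^2(C/\eta)^{CL}$ candidates. Let $g_z,h_z,\bar h_z$ be the three polynomials evaluated at these values, and set

$$\mathcal A_z=\{y\in A^L:h_z(y)>\Gamma^{20}\bar h_z(y)\}.$$

If $j=0$, add to $\mathcal A_z$ the contexts containing $\#$.

Next multiply the $i$th variable by $e^{x_i}$ and expand the polynomial $f_j$ as a power series in $x$. Let $\mathcal V_z$ be the linear span of the coefficient arrays of degree less than $\lceil\rho L\rceil$.

*Local fit.* Restrict all arrays to the pairs $ua$ with $u\in\mathcal A_z$ and $g_z(ua)>0$, with norm $|F|_z^2=\sum F^2/g_z$. Project the mean counts of the first sample orthogonally on $\mathcal V_z$. Clip the result to $[g_z/\Lambda,\Lambda g_z]$, where $\Lambda=e^{C\eta L}$, and call it $\hat f_z$. Normalize $\hat f_z(u\,\cdot)$ to a law, using the uniform law if it vanishes. Mix this law with the uniform law in proportion $\Gamma^{-17}$, obtaining $q_z(\cdot|u)$.

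*Aggregation.* We combine the candidates by the specialists rule of Freund et al. (1997). Start with equal weights and read the second sample symbol by symbol. At context $u$, predict with the weighted average $q$ of the laws $q_z(\cdot|u)$ for which $u\in\mathcal A_z$, or uniformly if there are none. On seeing $a$, multiply each of those weights by $q_z(a|u)/q(a)$.

Started from the weights held before the $i$th sequence, this rule defines a law $\hat P_i$. As in Yang and Barron (1999), return the average $\hat P=n^{-1}\sum_i\hat P_i$. Every step enumerates $e^{O(L)}$ paths, words and monomials, so the time is polynomial.

**5. Lower bounds.** The sample size in Theorem 4.1 is optimal up to the factor $(N/\varepsilon)^\alpha$.

PROPOSITION 5.1. *Let $|A|\ge3$, and let $\kappa,\sigma$ be small enough in terms of $|A|$. For large $N$ and $\varepsilon\le c$, there is a smoothed profile for which every estimator with $\mathbb E\|P-\hat P\|\le\varepsilon$ uses at least $cN/\varepsilon^2$ sequences.*

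In Theorem 3.1(i), logarithmic depth is necessary and the smoothing cannot simply be omitted.

PROPOSITION 5.2. *Let $P$ be regular with exactly $N$ columns, $N$ large. If a time-homogeneous Markov chain of order $L$ is within $1/5$ of $P$, then $|A|^L\ge c\sqrt N$. If all emissions of $P$ are uniform, then $L\ge cN$.*

Both are proved in Appendix A.7.

**6. Final remarks.** The constants are large, so the results do not justify a particular small depth such as the value 4 used by Busch et al. (2009). Nor do they cover pruned trees with $r>1$, or phylogenetic dependence among the sequences of a family.

We estimate the law of the sequences. The parameters of a profile need not be identifiable [Pattabiraman and Warnow (2021)], and $\hat P$ is not itself a profile. Proposition 5.1 concerns estimation, and we have not determined the optimal sample size for testing.

## APPENDIX

**A.1. The hidden path.** Extend every profile to infinitely many columns satisfying the same hypotheses, so that $X$ is the beginning of an infinite output. Order the states as $\mathsf M_0<\mathsf I_0<\mathsf M_1<\cdots$. Write $P_s$ for the law started at $S_0=s$ with fixed parameters, and $\mathbb P_s$ for the law that also includes the randomness of $e=(e_j)$.

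The path is independent of $e$ and visits each match state at most once. Hence, given the past and the $e_j$ up to the current column, the remaining $e_j$ have their original law.

Each step advances the column with conditional probability at least $\kappa$, and by more than $k$ with conditional probability at most $(1-\kappa)^k$. So there is an integer $C_0\ge1$ with

$$P_s\big(J_t-J_0<\kappa t/2\ \text{ or }\ J_{t+1}-J_0>C_0t\big)\le Ce^{-ct}.\tag{A.1}$$

Whatever happened in earlier columns, $\mathsf M_j$ is visited with probability at least $\kappa$, and $\mathsf I_j$ with probability at least $\kappa^2$. From any start, a state is visited at most $1/\kappa$ times on average. In particular $\kappa^2\le\lambda(s)\le1/\kappa$. Also $E|X|^2\le CN^2$.

LEMMA A.1. *Let $F_t$ be $J_t-J_0$, or the number of occurrences of a fixed letter in $X_1^t$. Then*

$$|\mathbb E_sF_t-\mathbb E_{s'}F_t|\le C(1+|J(s)-J(s')|),\qquad \mathbb E_s(F_t-\mathbb E_sF_t)^8\le Ct^4.$$

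PROOF. Run independent paths from $s$ and $s'$. Let $\tau,\tau'$ be the times at which they reach their first common match state beyond both initial columns. Each such match state is common with conditional probability at least $\kappa^2$, and the mean speed is at least $\kappa$. Thus $\mathbb E\tau+\mathbb E\tau'\le C(1+|J(s)-J(s')|)$.

The continuations after $\tau$ and $\tau'$ have the same law. The increments of $F$ are nonnegative with conditional mean at most $1/\kappa$, so the means of $F_t$ and $F_{\tau+t}-F_\tau$ differ by at most $\mathbb E\tau/\kappa$. This proves the first bound. By that bound, the $i$th increment of the Doob martingale of $F_t$ is at most $C(1+J_i-J_{i-1})$ in absolute value. Burkholder's inequality gives the second. □

**A.2. A word carries information about its columns.** Write $\mathcal I$ for mutual information and $\operatorname{Ent}$ for entropy.

LEMMA A.2. *For a smoothed profile, every large integer $q$ and every initial state, $\mathcal I(e;X_1^{q^3})\ge cq$.*

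PROOF. Put $b=q^2$. For $0\le r<q$, block $r$ consists of the times in $(rb,(r+1)b]$. Let $\mathcal F_r$ be generated by the path and letters up to time $rb$. Put $x_r=\mathbb EJ_{rb}$ and

$$K_r=\mathbb Z\cap(x_r+\kappa b/10,\ x_r+\kappa b/5],\qquad E_r=\{|J_{rb}-x_r|\le\kappa b/10\}.$$

The sets $K_r$ are disjoint because $x_{r+1}-x_r\ge\kappa b$. By Lemma A.1, $\mathbb P(E_r^c)\le C/q$. Choose a letter $a_r$ with $\sum_{j\in K_r}\operatorname{Var}e_j(a_r)\ge cb$, and define

$$W_r=b^{-1/2}\sum_{j\in K_r}\big(e_j(a_r)-\mathbb Ee_j(a_r)\big),\qquad Z_r=b^{-1/2}\,\big|\{t\text{ in block }r:X_t=a_r\}\big|.$$

Let $\xi_r=Z_r-\mathbb E[Z_r|\mathcal F_r]$, so that $\mathbb E[\xi_r^8|\mathcal F_r]\le C$. On $E_r$, the columns of $K_r$ lie ahead of the path. By (A.1), each of their match states is visited during block $r$ with conditional probability at least $\kappa/2$. Hence, on $E_r$,

$$\mathbb E[W_r|\mathcal F_r]=0,\qquad \mathbb E[W_r^2|\mathcal F_r]\le1,\qquad \mathbb E[W_r\xi_r|\mathcal F_r]\ge c_2>0.\tag{A.2}$$

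The centering in $\xi_r$ is not observable, so we look for a substitute. Put $Y_r=\lfloor J_{rb}/\sqrt b\rfloor$. By Lemma A.1, both $Y_{r+1}$ and $\lfloor Z_r\rfloor$ are within bounded mean distance of functions of $Y_r$. Their conditional entropies given $Y_r$ are therefore bounded, and

$$\operatorname{Ent}(\lfloor Z_0\rfloor,\dots,\lfloor Z_{q-1}\rfloor)\le Cq.$$

Let $z_r$ be the most likely value of $\lfloor Z_r\rfloor$ given the preceding ones. The largest atom of a law is at least $e^{-\operatorname{Ent}}$. The chain rule and Jensen's inequality give

$$\sum_r\mathbb P(\lfloor Z_r\rfloor=z_r)\ge cq.\tag{A.3}$$

For $K\ge1$ put $\varphi(x)=\arctan(x/K)$ and $\omega(x)=(1+x^2/K^2)^{-1}$. Then

$$\varphi'=\omega/K,\qquad|\varphi''|\le\omega/K^2,\qquad\omega(x+\xi)\le2(1+\xi^2)\omega(x).$$

Expand $\varphi$ at $x=\mathbb E[Z_r|\mathcal F_r]-z_r$. By (A.2), on $E_r$,

$$\mathbb E[W_r\varphi(Z_r-z_r)|\mathcal F_r]\ge\omega(x)\,(c_2/K-C/K^2).$$

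Fix $K$ so that the last factor is positive. We also have

$$\mathbb P(\lfloor Z_r\rfloor=z_r|\mathcal F_r)\le2\,\mathbb E[\omega(x+\xi_r)|\mathcal F_r]\le C\omega(x).$$

Thus $\rho_r:=\mathbb E[W_r\varphi(Z_r-z_r)]\ge c\,\mathbb P(\lfloor Z_r\rfloor=z_r)-Cq^{-1/2}$. By (A.3), $\sum_r\rho_r\ge cq$, and so $\sum_r\rho_r^2\ge cq$.

Finally, $\varphi(Z_r-z_r)$ is a function of the letters, bounded by $\pi/2$. The variational formula for relative entropy and Hoeffding's lemma give

$$\mathcal I(W_r;X_1^{q^3})\ge\sup_u(u\rho_r-u^2/2)=\rho_r^2/2.$$

The $W_r$ are independent functions of $e$, so $\mathcal I(e;X_1^{q^3})\ge\sum_r\mathcal I(W_r;X_1^{q^3})\ge cq$. □

For $y\in A^D$ put

$$h_{j,D}(y)=\sum_{J(s)=j}P_s(X_1^D=y,\ J_D\le j+C_0D),\qquad\bar h_{j,D}=\mathbb Eh_{j,D}.$$

The randomness of $h_{j,D}$ comes only from the columns in $(j,j+C_0D]$.

LEMMA A.3. *There is $c_1>0$ such that $\mathbb E\sum_y\min(h_{j,D}(y),\bar h_{j,D}(y))\le Ce^{-c_1D}$ for all $j,D$.*

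PROOF. Let $B=q^3$, let $I=cq$ be the bound of Lemma A.2, and put $R=\lfloor D/B\rfloor$. We may assume $R\ge1$. A *skeleton* is a possible value of $(S_0,S_B,\dots,S_{RB})$ with columns in $[j,j+C_0D]$ and $J_0=j$. Skeletons are nondecreasing, so there are at most $(CB)^R$, with $C$ independent of $B$. Fix $q$ so that $CBe^{-I/2}\le e^{-1}$.

Cut $y$ into blocks $y^{(i)}$ of length $B$. The *score* of a skeleton $(s_i)$ is

$$\sum_{i=1}^R\log\frac{P_{s_{i-1}}(X_1^B=y^{(i)},S_B=s_i)}{\mathbb P_{s_{i-1}}(X_1^B=y^{(i)},S_B=s_i)}.$$

Let $\mathcal Y$ be the set of words having a skeleton of score at least $IR/2$. For a fixed word and skeleton, the ratios have mean one and depend on disjoint sets of columns. Markov's inequality and a union bound give $\mathbb P(y\in\mathcal Y)\le e^{-R}$. Hence $\mathbb E\,\bar h_{j,D}(\mathcal Y)\le2e^{-R}$.

Along the true path, the terms of the score are bounded by $B\log(1/\kappa)$. Their conditional means are informations $\mathcal I(e;X_1^B,S_B)\ge I$. Azuma's inequality gives $\mathbb E\,h_{j,D}(\mathcal Y^c)\le Ce^{-cR}$. Adding the two bounds proves the lemma. □

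**A.3. Labelled words.** Fix a large integer $D$ and put $\delta=D^{-8}$. All requirements on $D$ below involve only $|A|,\kappa,\sigma$. We take $L$ large in terms of $D$. Let

$$\mathcal H_j=\{y\in A^D:h_{j,D}(y)>e^{c_1D/2}\,\bar h_{j,D}(y)\}.$$

By Markov's inequality and Lemma A.3, for every fixed $y$ and every $s$ in column $j$,

$$\mathbb P(y\in\mathcal H_j)\le e^{-c_1D/2},\qquad\mathbb P_s(X_1^D\notin\mathcal H_j,\ J_D\le j+C_0D)\le Ce^{-c_1D/2}.\tag{A.4}$$

Let $y$ be a word over $A$ with $|y|\le L$. A time $t\in[0,|y|-D]$ *hits* $j$ if $y_{t+1}^{t+D}\in\mathcal H_j$. Consider integers $0\le\ell_0\le\dots\le\ell_{|y|}\le N$ with $\ell_{|y|}-\ell_0\le C_0L$. Call $t$ *sound* if it hits $\ell_t$ and satisfies the speed condition

$$\kappa D/2\le\ell_{t+D}-\ell_t\le C_0D.$$

We say that $\ell$ is a *labelling* of $y$ if the following hold.

(a) At most $\delta L$ times in $[0,|y|-D]$ are unsound.

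(b) If sound times $t_1<\dots<t_k$ hit columns $j_1<\dots<j_k\le\min(N,j_1+C_0L)$, respectively, and $|j_i-\ell_{t_i}|>C_0D$ for all $i$, then $k\le\delta L$.

A labelling restricts to a labelling of any subword, that is, of any block of consecutive letters. Moreover,

$$\text{two labellings of a word differ by more than }C_0D\text{ at no more than }2D\delta L\text{ times.}\tag{A.5}$$

To see this, apply (b) to the times that are sound for both, one residue class modulo $D$ at a time.

LEMMA A.4. *For a smoothed profile, the expected number of occurrences of subwords of $X$, of length at most $L$, whose true columns do not form a labelling is at most $CN^2e^{-cL}$. The expectation includes the profile.*

PROOF. Consider $L$ steps of the infinite profile from a state $s$, with $\ell_t=J_t$. It is enough to show that (a), (b) or the bound on $\ell_L-\ell_0$ fails with probability at most $CNe^{-cL}$. We then sum over $s$ with weights $\lambda(s)$, and over the $L$ lengths. The bound on $\ell_L-\ell_0$ follows from (A.1).

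Put $k=\lfloor\kappa\delta L/(8C_0D)\rfloor$. If (a) or (b) fails, passing to a subsequence gives one of three configurations.

1. There are $k$ times, at least $D$ apart, that violate the speed condition. For fixed times this has probability at most $(Ce^{-cD})^k$, by (A.1).

2. There are $k$ times that satisfy the speed condition but do not hit their columns, with $t_{i+1}\ge t_i+D$ and $J_{t_{i+1}}\ge J_{t_i}+C_0D$. At time $t_{i+1}$ the earlier failures involve only columns already passed. By (A.4), for fixed times the probability is again at most $(Ce^{-cD})^k$.

3. There are $k$ hits as in (b), with $j_{i+1}\ge j_i+C_0D$, for which all $j_i-J_{t_i}$ have the same sign. Fix the times and columns, and condition on the hidden path. If the sign is positive, $\mathcal H_{j_i}$ is independent of the words at $t_1,\dots,t_i$ together with the sets $\mathcal H_{j_1},\dots,\mathcal H_{j_{i-1}}$. If it is negative, the same holds with the order reversed. By (A.4), the probability is at most $e^{-c_1Dk/2}$.

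There are at most $(N+1)(CD/\delta)^{2k}$ choices of times and columns. The constants here do not depend on $D$. So for large $D$ the total probability is at most $3(N+1)e^{-k}$. □

**A.4. Two alignments of a word meet.** In this subsection $Q$ is any regular profile and the sets $\mathcal H_j$ are fixed. For a path $\gamma=(\gamma_0,\dots,\gamma_L)$ that stays within the columns of $Q$, and $y\in A^L$, put

$$w(\gamma,y)=\lambda(\gamma_0)\,Q_{\gamma_0}(S_0^L=\gamma,\ X_1^L=y),\qquad\nu(\gamma,\gamma',y)=\frac{w(\gamma,y)\,w(\gamma',y)}{\sum_{\gamma''}w(\gamma'',y)}.$$

The measure $\nu$ has total mass at most $CN$, and both $(\gamma,y)$ and $(\gamma',y)$ have marginal $w$. Define

$$\Delta(Q)=\nu(\gamma_t\ne\gamma'_t\text{ for all }t).$$

LEMMA A.5. *Let $q_L$ denote the transitions of $Q_L$. Then*

$$E_Q\sum_{t=0}^{|X|}\|Q(\cdot|X_1^t)-q_L(\cdot|u_t)\|\le\Delta(Q).\tag{A.6}$$

*Consequently $\|Q-Q_L\|\le\Delta(Q)$ and, for regular $P$,*

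$$\|P-Q\|\le\Delta(P)+\Delta(Q)+\sum|f_P-f_Q|.\tag{A.7}$$

PROOF. The terms with $t<L$ vanish. For a prefix $x=x'y$ with $|y|=L$, let $\pi_x$ be the posterior law of the last $L+1$ states, and let $\bar\pi_y$ be proportional to $w(\cdot,y)$. These laws differ by a factor depending only on the initial state.

Exchanging the tails of two paths after their first meeting therefore preserves $\pi_x\otimes\bar\pi_y$. So the laws of the final state, and hence those of the next symbol, differ by at most the probability of no meeting. Summing $\pi_{x'y}$ over $x'$, weighted by the probability of the prefix $x'y$, gives $w(\cdot,y)$. This proves (A.6).

Coupling symbol by symbol gives $\|Q-Q_L\|\le\Delta(Q)$. It also gives $\|P-Q_L\|\le\Delta(P)+\sum|f_P-f_Q|$, because

$$\sum_af_P(ua)\,\|p_L(\cdot|u)-q_L(\cdot|u)\|\le\sum_a|f_P(ua)-f_Q(ua)|.$$

The triangle inequality gives (A.7). □

PROPOSITION A.6. *Let $\beta$ be the probability that a sequence from $Q$ has a subword of length at most $L$ with no labelling. Then*

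$$\Delta(Q)\le CN^3\big(\sqrt\beta+e^{-cL}\big).$$

PROOF. A *run* is a hidden path together with its letters. We will use that $\lambda(s)\le Q(s\text{ is visited})/\kappa$. At a cost of $CN(\beta+e^{-cL})$ in $\nu$-measure, we may assume that $y$ has a labelling and that both paths advance between $\kappa L/2$ and $C_0L$ columns.

*Step 1: distant starts.* Put $L'=\lfloor\kappa L/(8C_0)\rfloor$. For each word $v$ of length $L'$ choose a labelling and let $m(v)$ be its middle label. Put $m(v)=0$ if there is no labelling.

Suppose $v$ occupies the times $(t,t+L']$ in a word with labelling $\ell$. By (A.5), the two labellings are within $C_0D$ somewhere in each half of $v$. Hence

$$\ell_t-C_0D\le m(v)\le\ell_{t+L'}+C_0D.$$

By (a), $\ell$ increases by more than $2C_0D$ over any $L'$ steps. So in a sequence whose subwords of length at most $L$ all have labellings, $m$ strictly increases under shifts between $2L'$ and $4L'$. It therefore increases under every shift of at least $2L'$.

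Let $J(s')-J(s)>\kappa L/4$. Write $Q_s(v)$ for the probability of emitting $v$ from $s$ before stopping, and put $o=\sum_{v\in A^{L'}}\min(Q_s(v),Q_{s'}(v))$. Some value of $m$ has mass at least $o/(N+1)$ under both measures.

A run may visit $s$, emit a word with this value, still be before the column of $s'$ after $2L'$ steps, then visit $s'$ and emit a word with the same value. This contradicts the increase of $m$, so

$$\beta\ge\kappa^4\big(o/(N+1)-Ce^{-cL}\big)_+^2.$$

We have $\nu(\gamma_0=s,\gamma_0'=s')\le o/\kappa$. Summing over $s,s'$, distant starts have measure at most $CN^3(\sqrt\beta+e^{-cL})$.

*Step 2: splicing.* Fix $j_0$ with $j_0+\kappa L/4$ at most the last column of $Q$. The *stretch* of a run is its part in the columns strictly between $j_0$ and $j_0+\kappa L/4$. Put $r=\lfloor\kappa L/(5D^3)\rfloor$. The *anchors* are the states $\mathsf M_{j_0+iD^2}$, $1\le i\le rD$. Group them into $r$ *batches* of $D$ consecutive anchors.

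Call two stretches $x,x^*$ *concordant* if $x^*$ has length at most $L$ and has a labelling, and if the following holds for all labellings $\ell$ of $x$ and $\ell^*$ of $x^*$. At least $0.8r$ batches contain an anchor visited by both, at times $t,t^*$, with

$$|\ell_t-\ell^*_{t^*}|\le3C_0D.\tag{A.8}$$

We claim that the stretches of two independent runs are concordant with probability at least $1-2\beta-Ce^{-cL}$.

Form a third run by switching from one run to the other at each anchor visited by both. Exchanging tails at a common match state preserves the joint law, so the third run is again a run of $Q$. Let $\tilde x$ be its stretch. Outside probability $2\beta+Ce^{-cL}$, both $x^*$ and $\tilde x$ have length at most $L$ and have labellings. Let $\tilde\ell$ be a labelling of $\tilde x$.

An anchor in the interior of a batch is *clean* if both runs visit it, and each emits at least $D$ letters strictly between it and each neighboring anchor column. Given the runs up to the start of a batch, the probability that it has no clean anchor is at most $(1-\kappa^2)^{D-2}+CDe^{-cD}<0.05$. So outside probability $Ce^{-cL}$ we can select clean anchors in $0.9r$ different batches.

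Let a selected anchor be visited at times $t,t^*,u$ in $x,x^*,\tilde x$. Discard it if one of these times, or the time $D$ steps earlier, is unsound. This removes at most $6\delta L$ anchors.

If the switch is from $x$ to $x^*$, then in $\tilde x$ the time $u-D$ hits $\ell_{t-D}$ and the time $u$ hits $\ell^*_{t^*}$. As the anchor varies, these hits form two chains, strictly increasing in time and in column. The switches in the other direction give two more. By (b) for $\tilde\ell$, after discarding $4\delta L$ further anchors we have

$$|\ell_{t-D}-\tilde\ell_{u-D}|\le C_0D,\qquad|\ell^*_{t^*}-\tilde\ell_u|\le C_0D,$$

or the symmetric inequalities. The speed condition now gives (A.8). Since $10\delta L\le0.1r$, the claim follows.

*Step 3: the two paths keep pace.* Suppose $|J(\gamma_0)-J(\gamma_0')|\le\kappa L/4$, and let $j_0$ be the larger initial column. Both paths contain their whole stretch.

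Take an independent reference run. Summing the claim over $j_0$ and the initial state, we may assume that both stretches are concordant with the reference stretch, at an expected cost of $CN^2(\beta+e^{-cL})$. Fix a labelling $\ell$ of $y$, which restricts to both stretches, and a labelling $\ell^*$ of the reference stretch.

At least $0.6r$ batches contain an anchor satisfying (A.8) for $\gamma$, at a time $t$ of $y$, and one for $\gamma'$, at a time $t'$. The oscillations of $\ell^*$ over the batches add up to at most $C_0L$. So for $0.5r$ batches we have $|\ell_t-\ell_{t'}|\le CD^3$, with $C$ independent of $D$.

If such a batch has $|t-t'|>D^4$, then one of the times $\min(t,t')+iD$, $0\le i<D^3$, is unsound. Otherwise $|\ell_t-\ell_{t'}|\ge\kappa D^4/2$. This can happen for at most $2D^4\delta L\le0.1r$ batches. Hence $|t-t'|\le D^4$ for at least $0.4r$ batches.

*Step 4: meeting.* Cut time into blocks of length $G=D^8$. Discard the batches whose time $t$ is within $D^4$ of a block boundary or lies in the last incomplete block. Then discard those left alone in their block. This removes $O(L/D^4+G)\le0.2r$ batches.

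At least $0.2r/G$ blocks therefore contain the times $t,t'$ of two different batches. In such a block, both initial columns are smaller than both final columns. The total advance of each path is at most $C_0L$. So in at least $0.1r/G$ of these blocks both paths advance by at most a constant $G'$. These last two properties of a block depend only on the states at multiples of $G$.

Condition $\nu$ on $y$ and on those states. The pieces of the two paths inside the blocks are then independent. In a block with the two properties, let $j$ be the larger initial column. Each piece can reach $\mathsf I_j$ within three steps, stay there, and reach its prescribed endpoint in at most three final steps. This route needs no transition between insert and delete states.

The route uses $G$ emissions and at most $G+G'$ transitions. Its conditional probability is thus at least $\kappa^{2G+G'}$, the normalizing constant being at most one. If both pieces take it, they meet. The conditional probability of no meeting is at most

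$$\big(1-\kappa^{4G+2G'}\big)^{0.1r/G}\le Ce^{-cL}.$$

Adding the discarded measures proves the proposition. □

**A.5. The signature determines the law.**

PROOF OF THEOREM 3.1. Build the sets $\mathcal H_j$ from $P$. Let $\mathcal B$ be the set of words over $A$, of length at most $L$, with no labelling. Put $\beta_0=\sum_{v\in\mathcal B}\mu_P(v)$. Lemma A.4 gives $\mathbb E\beta_0\le CN^2e^{-cL}$. By Proposition A.6,

$$\mathbb E\Delta(P)\le CN^4e^{-cL}.\tag{A.9}$$

Let $Q$ be regular and put $\zeta=\sum_v|\mu_P(v)-\mu_Q(v)|$. The number $\beta$ associated with $Q$ is at most $\sum_{v\in\mathcal B}\mu_Q(v)\le\beta_0+\zeta$.

Next compare counts with marginals. Words of length $L+1$ containing $\#$ cannot repeat. Given the hidden path, two different windows of $L+1$ letters agree with probability at most $(1-\kappa)^{L+1}$, as one sees by revealing the letters from left to right. So for every regular profile

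$$\sum_{|v|=L+1}|f(v)-\mu(v)|\le CN^2e^{-\kappa L}.$$

Now (A.7) and Proposition A.6 give, simultaneously for all regular $Q$,

$$\|P-Q\|\le\zeta+CN^3\big(\sqrt{\beta_0+\zeta}+e^{-cL}\big).$$

Likewise $\|P-P_L\|\le CN^3(\sqrt{\beta_0}+e^{-cL})$. By Markov's inequality, if $L\ge C\log(N/\varepsilon)$ with $C$ large, then $\beta_0\le c\varepsilon^2N^{-6}$ with probability at least $1-\varepsilon$, for any prescribed $c$. Both assertions follow. □

PROOF OF COROLLARY 3.2. The population difference of mean distances at $T$ is

$$\sum_v\theta^{|v|}(\mu_P(v)-\mu_Q(v))(1-2\cdot\mathbf 1\{v\in T\}).$$

Adding $v$ to the tree of its proper suffixes changes this by $2\theta^{|v|}|\mu_P(v)-\mu_Q(v)|$ in absolute value. So the population value of $W$ is at least $g=c\,\theta^{L+1}\varepsilon^2/(N^6|V|)$.

Bounding each node by its standard deviation, the mean distance of $W$ from its population value is at most $|V|/\sqrt n$. The permutation mean of $W$, given the pooled sample, has the same bound. If $n\ge(2|V|/(\alpha_0g))^2$, then $W>g/2$ with probability at least $1-\alpha_0$. On that event the $p$-value is at most $\alpha_0$. □

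**A.6. Analysis of the estimator.**

PROOF OF THEOREM 4.1. For each column $j$, rounding the true variables gives a candidate. We write $g_j,\mathcal A_j,\mathcal V_j,\hat f_j,q_j,|\cdot|_j$ for its objects. Rounding changes each of the three polynomials by a factor between $1/\Lambda$ and $\Lambda$.

*Linearization.* Each monomial of $f_j$ is its rounded value times $e^{\langle p,x\rangle}$, where $p$ is its exponent vector and $|\langle p,x\rangle|\le C\eta L$. Truncate the exponential series below degree $\lceil\rho L\rceil$. This gives an element of $\mathcal V_j$ that differs from $f_j$, entry by entry, by at most $\Lambda(C\eta/\rho)^{\rho L}g_j$. Also

$$k:=\max_j\dim\mathcal V_j\le\binom{CL+\lceil\rho L\rceil}{\lceil\rho L\rceil}.$$

Choose first $\rho$ and then $\eta$ so small that $k,\Lambda\le C\Gamma^{\alpha/4}$ and the error is at most $e^{-L}g_j$.

*Bad positions.* Call a position *bad* if its context lies in no $\mathcal A_j$, or lies in some $\mathcal A_j$ although the position is not local at $j$. Let $b$ be the expected number of bad positions given the profile.

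By (A.1), positions whose span is longer than $C_0L$ contribute at most $CNe^{-cL}$. Among the others, those with $t<L$ are not bad. For $t\ge L$ there are two cases.

- If $J_{t-L}=j$ and $u_t\notin\mathcal A_j$, then $h_j(u_t)\le\Lambda^2\Gamma^{20}\bar h_j(u_t)$. By Lemma A.3 with $D=L$, such positions contribute at most $CN\Lambda^2\Gamma^{20}e^{-c_1L}$ to $\mathbb Eb$.

- If the position is not local at $j$, its span is disjoint from $[j,j+C_0L]$. Given the path, $u_t$ is then independent of $h_j$. By Markov's inequality it lies in $\mathcal A_j$ with probability at most $\Lambda^2\Gamma^{-20}$.

Summing over $j$ and using (A.9), for a large constant in $L$ we get

$$\mathbb Eb+\mathbb E\Delta(P)\le C\Gamma^{-17}.\tag{A.10}$$

*Local error.* Fix the profile. Outside probability $nb$, the first sample has no bad position. On $\mathcal A_j$ its mean counts then equal the mean counts $F_j$ of positions local at $j$. Note that $EF_j=f_j$.

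For a function $\psi$ of the pair $ua$, let $\psi_t$ be its value at position $t$ if that position is local at $j$, and zero otherwise. Given the run up to time $t+1$, the mean of $\sum_{t'>t+L}|\psi_{t'}|$ is at most $\kappa^{-3}\sum f_j|\psi|$. This is because each state $s$ is visited at most $1/\kappa\le\kappa^{-3}\lambda(s)$ more times on average. Since $\sum f_j\le CL$,

$$E\Big(\sum_t\psi_t\Big)^2\le(2L+1)\sum f_j\psi^2+2\kappa^{-3}\Big(\sum f_j|\psi|\Big)^2\le CL\sum f_j\psi^2.$$

Apply this to $\psi=v/g_j$, for $v$ in an orthonormal basis of $\mathcal V_j$. The projection of $F_j-f_j$ has mean squared norm at most $CL\Lambda k/n$. The squared distance of $f_j$ from $\mathcal V_j$ is at most $CL\Lambda e^{-2L}$, and clipping cannot increase the error. Hence

$$E\big[\,|\hat f_j-f_j|_j^2\,;\ \text{no bad position}\big]\le CL\Lambda k/n.\tag{A.11}$$

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2\le\sum|p-q|$. For nonnegative vectors $F,F'$ with normalizations $p,p'$, we have $(\sum F)H^2(p,p')\le4H^2(F,F')$. On $\mathcal A_j$ we also have

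$$H^2(f_P,f_j)\le b,\qquad H^2(f_j,\hat f_j)\le\Lambda|\hat f_j-f_j|_j^2.$$

Finally, the elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ gives $\mathrm{KL}(p,q_j)\le CL\,H^2(p,q_j)$ for every $p$.

Combine these facts with (A.6), (A.10) and (A.11), and average over the profile. For a new sequence $X$,

$$\mathbb E\sum_{t:\,u_t\in\mathcal A_j}\mathrm{KL}\big(P(\cdot|X_1^t),q_j(\cdot|u_t)\big)\le CL\Big(\frac{L\Lambda^2k}{n}+Nn\Gamma^{-17}\Big)=:R.$$

*Aggregation.* The update preserves the total weight. So the product of the factors applied to one candidate is at most the number of candidates, which is $e^{O(L)}$. Take logarithms and expectations. The Kullback–Leibler losses of the rule, summed over the positions of the second sample with context in $\mathcal A_j$, have mean at most $CL+nR$.

These losses are nonnegative and at most $CL$ each. Every position that is not bad is covered by some $\mathcal A_j$. By convexity and the chain rule,

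$$\mathbb E\,\mathrm{KL}(P,\hat P)\le(N+1)\Big(\frac{CL}n+R\Big)+CL\,\mathbb Eb\le CL^2\Gamma^{3\alpha/4}\frac Nn+CL\Gamma^{-12}.$$

This is at most $\varepsilon^2$ for large $\Gamma$. □

**A.7. Proofs of the lower bounds.**

PROOF OF PROPOSITION 5.1. Take a smoothed base profile with $N$ columns in which all emissions are at least $2\kappa$, letters 1 and 2 are equally likely in every state, and $\operatorname{Var}e_j(3)\ge\sigma^2$. For independent uniform signs $u_j$, multiply $e_j(1)$ by $1+\tau u_j$ and $e_j(2)$ by $1-\tau u_j$, where $\tau\le N^{-1/2}$. The result $P_u$ is a smoothed profile. Reveal the base to the estimator.

Let $Y$ be $X$ with letters 1 and 2 merged. It comes from a smoothed profile that does not depend on $u$. Put

$$w_{tj}=P(S_t=\mathsf M_j|Y)\,\mathbf 1\{X_t\in\{1,2\}\},\qquad\Sigma=E[w^{\top}w].$$

The rows and columns of $w$ sum to at most one, so $w$ and $\Sigma$ have operator norm at most one.

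Cut $Y$ into words of length $L=\lceil C\log N\rceil$, and choose a labelling of each word that has one. By Lemma A.4 and (A.5), with probability at least $1/2$ over the base, these labels are within $C_0D$ of $J_t$ except at $CD\delta N+o(N)$ times on average. At least $4\kappa^2N$ match states emit 1 or 2 on average.

For large $D$, the entries $w_{tj}$ with $j$ within $C_0D$ of the label therefore have expected sum at least $cN$. Their expected number is at most $CN$. By Cauchy–Schwarz, $\operatorname{tr}\Sigma\ge cN$. Fix such a base.

Let $x_t=\mathbf 1\{X_t=1\}-\mathbf 1\{X_t=2\}$, $v=u-u'$ and $F=\sum_tx_t(wv)_t$. Then

$$E_uF-E_{u'}F=\tau\,v^\top\Sigma v.$$

Conditioning on the path and $Y$ shows that $F$ has fourth moment at most $CN^2$ under both laws. Revealing the path shows that $H^2(P_u,P_{u'})\le\mathrm{KL}(P_u,P_{u'})\le CN\tau^2$. Applying Cauchy–Schwarz twice,

$$(\tau\,v^\top\Sigma v)^2\le2\|P_u-P_{u'}\|\sum F^2|P_u-P_{u'}|\le C\|P_u-P_{u'}\|\,\tau N^{3/2}.$$

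So $\|P_u-P_{u'}\|\ge c\tau\sqrt N$ whenever $v^\top\Sigma v\ge\frac14\operatorname{tr}\Sigma$.

A convex 1-Lipschitz function of independent signs deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$ [Talagrand (1996)]. Apply this to $|\Sigma^{1/2}(u-u')|$ for fixed $u'$. Its second moment is at least $\operatorname{tr}\Sigma$, so the condition on $v$ fails with probability at most $e^{-cN}$.

With $\tau=C\varepsilon/\sqrt N$, every total variation ball of radius $8\varepsilon$ therefore has prior mass at most $e^{-cN}$. A sample of size $n$ carries information at most $Cn\varepsilon^2$ about $u$. By Fano's inequality, the error is at most $8\varepsilon$ with probability at most $(Cn\varepsilon^2+\log2)/(cN)$. For $n\le c'N/\varepsilon^2$ this is below $1/2$. Averaging over the base, the expected error then exceeds $\varepsilon$. □

PROOF OF PROPOSITION 5.2. The mean of $J_t$ increases by an amount between $\kappa$ and $1/\kappa$ at each step. By Lemma A.1, there is an interval $K$ of at most $C\sqrt N$ integers with $\min K\ge cN$ and $P(|X|\in K)\ge0.99$. We may assume $L\le\frac12\min K$.

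Choose times $t_1,\dots,t_k$ between $L$ and $\min K$, spaced $|K|$ apart. Let $Q$ be the Markov chain, and let $q_i(u)$ be its probability of reaching time $t_i$ with context $u$. Given $u$, the remaining length has a law that does not depend on $i$. The sets $K-t_i$ are disjoint, so

$$k\,Q(|X|\in K)\le\sum_{u\in A^L}\max_iq_i(u).$$

Taking $k$ of order $\sqrt N$ gives $|A|^L\ge c\sqrt N$.

If the emissions are uniform, take $k=2$. Under $P$ each context has probability at most $|A|^{-L}$ at both times, so the right side is at most $1+2/5$. The left side is at least $2(0.99-1/5)$, a contradiction. □
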